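# Convergence of sampled barrier-function controllers follows from a single estimate under a corrected, sharp sampling bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Ovalle, Gonzalez, Fridman and Haimovich for the saturated barrier-function controller under zero-order hold is revisited. The plant is scalar, its input gain lies in $[g_1,g_2]$ with $g_1>0$, and its perturbation bound is below the actuator capacity $c_1$. It is observed that the unperturbed one-step map preserves order whenever the sampling period $\tau$ and the barrier width $\varepsilon$ satisfy $g_2\tau(1+c_1)^2\le\varepsilon$. One induction, without cases, then gives finite-time entry into the unsaturated region and both invariance and attractiveness of the final set, at and between samples. The strict form of this condition is the one imposed within the original proof. The original statement prints a different condition, which is shown to be insufficient in general. The condition used here is proved necessary if every perturbation bound below $c_1$ is to be tolerated. As a complement, the admissible sampling periods are determined exactly for each fixed positive perturbation bound below $c_1$.

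## 1 Introduction

Barrier function-based adaptive sliding-mode controllers (BFASMC) [2] keep a scalar variable within a prescribed interval by means of a gain that diverges at its endpoints. In continuous time, the trajectories settle in a smaller *final set*, whose size depends on the perturbation [3].

A digital controller holds its output between samples and has limited authority. Ovalle, Gonzalez, Fridman and Haimovich [1] formulated the predefined performance problem under these two restrictions and proposed a saturated BFASMC. Their main result [1, Theorem 2] asserts that, under an explicit sampling bound, the state leaves the saturation region after finitely many samples and then approaches the final set.

Their proof divides the state space into four regions. The two inner regions are handled in [1, Proposition 9] by two cases, one of which has two subcases, and each of the three branches produces its own restriction on $\tau$. The outer regions require a further reaching argument and a check against overshoot. To the best of our knowledge, no other proof has appeared.

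Three other lines of work are relevant:

- **Sampled-data funnel control** [4, 5]: Prescribed error bounds are maintained under zero-order hold, either from known bounds on the dynamics or by event triggering with an auxiliary state. The controllers differ from that of [1].
- **Euler discretization of funnel control** [6]: This is the closest work besides [1]. Its Theorem 8 treats the same feedback without saturation, for vector states and time-varying widths. The proof starts from the triangle inequality also used below and then separates two cases. It gives a margin at the grid points for initial states inside the barrier.
- **Monotone schemes and systems** [7, 8]: An explicit update preserves order under a step-size restriction, and an order-preserving system can be bounded through its extreme states. This classical idea is the one borrowed here.

The contributions are the following:

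- A proof without cases of the conclusions of Theorem 2 and Proposition 9 of [1] together, under $g_2\tau(1+c_1)^2\le\varepsilon$ and the plant bounds of Assumption 1 below.
- A counterexample showing that the sampling bound printed in those two statements has to be corrected.
- A proof that the corrected bound is the weakest one that does not involve the perturbation bound.
- Necessary and sufficient conditions on $\tau$ when a positive perturbation bound is fixed.

No result from the references is used in the proofs.

## 2 Motivation Example

This section fixes the statement to be proved and explains the choice of its sampling condition.

### 2.1 Considered System

As in [1], the plant is

$$\dot x=g(t,x)\big(\delta(t,x)+u\big),\qquad x(t)\in\mathbb R, \tag{1}$$

with uncertain input gain $g$, perturbation $\delta$ and actuator capacity $c_1>0$.

**Assumption 1.** There are constants $g_1,g_2,\bar\delta$ such that, for all $t\ge t_0$ and $x\in\mathbb R$,

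$$0<g_1\le g(t,x)\le g_2,\qquad |\delta(t,x)|\le\bar\delta<c_1 .$$

A solution is a locally absolutely continuous function on $[t_0,\infty)$ that satisfies (1) almost everywhere and along which $g$ and $\delta$ are measurable. The results apply to every solution, so uniqueness is not required.

### 2.2 Saturated Barrier-Function Control

Given the barrier width $\varepsilon>0$, define

$$a=\frac{\bar\delta}{1+\bar\delta}\,\varepsilon,\qquad b=\frac{c_1}{1+c_1}\,\varepsilon,\qquad
\phi(x)=\begin{cases}\dfrac{x}{\varepsilon-|x|},&|x|\le b,\\[2mm] c_1\operatorname{sign}(x),&|x|>b.\end{cases}$$

Then $a<b<\varepsilon$, $\phi(a)=\bar\delta$ and $\phi(b)=c_1$. The function $\phi$ is odd, continuous and nondecreasing, and it is strictly increasing on $[-b,b]$. With $t_k=t_0+k\tau$ and $x_k=x(t_k)$, the controller of [1] is

$$u(t)=-\phi(x_k),\qquad t\in[t_k,t_{k+1}). \tag{2}$$

In the terminology of [1], the final set $[-a,a]$ is Div. 4, and the unsaturated region $(-b,b)$ is Div. 3 $\cup$ Div. 4. The properties to be established are:

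- **(P1) Finite-time reaching.** For each $\gamma>0$ there is a $T$ such that $|x_0|\le\gamma$ implies $|x(t)|<b$ for all $t\ge t_0+T$.
- **(P2) Attractiveness.** Every solution satisfies $\limsup_{t\to\infty}|x(t)|\le a$.
- **(P3) Invariance.** If $|x_0|\le a$, then $|x(t)|\le a$ for all $t\ge t_0$.

Theorem 2 of [1] asserts (P1), at the sampling instants, and (P2). Proposition 9 of [1] adds (P3).

**Remark 1.** Two points of [1] are read here as its proof uses them. First, its theorem says "$x_k\in$ Div. 3", while its proof obtains Div. 3 $\cup$ Div. 4. The union is needed, as the solution $x\equiv0$ with $\delta\equiv0$ shows. Second, its bounds on $g$ are written only for $|x|\le\varepsilon$, while its reaching argument uses them outside the barrier too. This is also needed, since a gain vanishing there would freeze the state.

### 2.3 Insufficiency of the Printed Sampling Bound

The two statements in [1] assume

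$$\tau<\frac{\varepsilon}{(g_2c_1+1)^2}. \tag{3}$$

However, Case 1 of the proof of [1, Proposition 9] imposes the strict form of

$$\tau\le\frac{\varepsilon}{g_2(1+c_1)^2}. \tag{4}$$

The position of $g_2$ matters.

**Example 1.** Let $\varepsilon=1$, $c_1=100$, $g\equiv g_1=g_2=0.01$, $\delta\equiv\bar\delta=62$ and $\tau=0.2$. Assumption 1 holds, and so does (3), whose right-hand side is $0.25$. Take $x_0=0.96<a=62/63$, so that $\phi(x_0)=24$. Exact integration gives

$$x_1=0.96+0.002\,(62-24)=1.036,\qquad x_2=1.036+0.002\,(62-100)=0.96 .$$

The solution is periodic and lies outside the barrier at every odd sample. Hence (P1), (P2) and (P3) all fail.

The theorem therefore cannot be proved with (3) as printed, and it will be proved with (4). Section 4 shows that this correction loses no parameter values for which the printed guarantee is true.

## 3 Predefined Performance under Sampling

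All three properties are instances of one estimate.

**Theorem 1.** *Let Assumption 1 and (4) hold. Fix any $r\ge a$ and put $v=g_1(\phi(r)-\bar\delta)\ge0$. Then every solution of (1)–(2) satisfies*

$$|x(t)|\le B(t):=\max\{\,r,\ |x_0|-v\,(t-t_0)\,\}\qquad\text{for all } t\ge t_0 . \tag{5}$$

*In particular, (P1), (P2) and (P3) hold.*

*Proof.* Suppose that $|x_k|\le R:=B(t_k)$, which is true for $k=0$. Fix $t\in[t_k,t_{k+1}]$ and set

$$s=\int_{t_k}^{t}g(\sigma,x(\sigma))\,d\sigma\in[\,g_1(t-t_k),\ g_2\tau\,],\qquad F(y)=y-s\,\phi(y).$$

Integrating (1)–(2) gives

$$|x(t)-F(x_k)|\le s\bar\delta . \tag{6}$$

The slope of $\phi$ is $\varepsilon/(\varepsilon-|y|)^2\le(1+c_1)^2/\varepsilon$ for $|y|<b$, and zero for $|y|>b$. By (4), the odd continuous function $F$ is therefore nondecreasing, so $|F(x_k)|\le F(R)$. Since $\phi(R)\ge\phi(r)\ge\bar\delta$,

$$|x(t)|\le F(R)+s\bar\delta=R-s\big(\phi(R)-\bar\delta\big)\le R-v\,(t-t_k)\le B(t).$$

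Taking $t=t_{k+1}$ closes the induction and proves (5).

The choice $r=a$ gives (P3). If $r>a$, then $v>0$, and $|x_0|\le\gamma$ implies $|x(t)|\le r$ for $t\ge t_0+\gamma/v$. Any $r\in(a,b)$ thus gives (P1), and letting $r\downarrow a$ gives (P2). $\square$

This completes the proof of the main result. The rest of the paper discusses its scope.

**Remark 2.** Taking $r=a$ in (5) gives $|x(t)|\le\max\{a,|x_0|\}$. If $|x_0|\le b$, the saturation thus never acts, and the same conclusions hold for the unsaturated law $u=-x_k/(\varepsilon-|x_k|)$. In that case Assumption 1 is needed only for $|x|\le\varepsilon$. Indeed, the proof is valid up to the first instant at which $|x|=\varepsilon$, and the bound $|x|\le b$ excludes such an instant. This recovers [1, Proposition 9] under (4).

**Remark 3.** The final set also retains a solution that enters it between two samples. If, say, $x_k>a$, then $x$ decreases on $[t_k,t_{k+1}]$, while (6) gives $x(t)\ge F(-a)-s\bar\delta=-a$ there. From $t_{k+1}$ onwards, (P3) applies.

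**Remark 4.** Taking $r=b$ shows that, for $|x_0|>b$, the set $[-b,b]$ is reached within the time

$$\frac{|x_0|-b}{g_1(c_1-\bar\delta)} .$$

Moreover, the proof does not use equal spacing of the samples. Theorem 1 holds for any increasing sequence $t_k\to\infty$ with $t_{k+1}-t_k\le\tau$.

## 4 Sharpness of the Sampling Bound

In this section the sampling is uniform and $h=g_2\tau$.

### 4.1 Arbitrary Perturbation Bound

Like (4), the tuning rule (3) does not involve $\bar\delta$, so it is meant to serve every $\bar\delta<c_1$. No rule of this kind can improve on (4).

**Proposition 1.** *Let $0<\bar\delta<c_1$ and $h(1+\bar\delta)^2>\varepsilon$. Then (P2) and (P3) fail for some plant satisfying Assumption 1. Consequently, for given $\varepsilon,\tau,c_1,g_1,g_2$, properties (P1)–(P3) hold for all $\bar\delta<c_1$ and all plants satisfying Assumption 1 if and only if (4) holds.*

*Proof.* Choose $\theta\in(0,1)$ so close to $1$ that $\theta h(1+\theta\bar\delta)(1+\bar\delta)>\varepsilon$. Let $g\equiv g_2$. Let $\delta=\bar\delta$ on each interval $[t_k,t_k+\theta\tau)$, and $\delta=0$ elsewhere. Take

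$$x_0=\frac{\theta\bar\delta}{1+\theta\bar\delta}\,\varepsilon<a .$$

Then $\phi(x_0)=\theta\bar\delta$ equals the mean of $\delta$ over a sampling period, so $x_k=x_0$ for all $k$. However,

$$x(t_k+\theta\tau)-a=(1-\theta)\,\bar\delta\left(\theta h-\frac{\varepsilon}{(1+\theta\bar\delta)(1+\bar\delta)}\right)$$

is positive and independent of $k$. This violates (P2) and (P3).

If (4) fails, then $h(1+\bar\delta)^2>\varepsilon$ for $\bar\delta$ close enough to $c_1$, and the construction applies. If (4) holds, Theorem 1 applies. $\square$

**Remark 5.** The two sampling bounds are related by

$$(g_2c_1+1)^2-g_2(1+c_1)^2=(g_2-1)(g_2c_1^2-1).$$

If this product is nonnegative, for instance when $g_2\ge1$ and $c_1\ge1$, then (3) implies (4) and Theorem 1 contains the printed statement. If it is negative, the printed statement has a counterexample for every $\tau$ that satisfies (3) but not (4).

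### 4.2 Fixed Perturbation Bound

For a particular value of $\bar\delta$, slower sampling is possible. Inequality (6) also settles this case exactly.

**Proposition 2.** *Fix $0<\bar\delta<c_1$. Properties (P1)–(P3) hold for all plants satisfying Assumption 1 if and only if*

$$h(1+\bar\delta)^2\le\varepsilon\qquad\text{and}\qquad h(c_1+\bar\delta)<2b. \tag{7}$$

*Proof.* The first condition is necessary by Proposition 1. If the second fails, take $g\equiv g_2$, $\delta=(-1)^{k+1}\bar\delta$ on $[t_k,t_{k+1})$, and $x_0=h(c_1+\bar\delta)/2\ge b$. Then $x_k=(-1)^kx_0$, which violates (P2).

Conversely, assume (7). Let $y=|x_k|$, and let $t$, $s$ and $F$ be as in the proof of Theorem 1. Inequality (6), which needs no sampling bound, gives $|x(t)|\le|F(y)|+s\bar\delta$.

On $[-a,a]$ the slope of $\phi$ is at most $(1+\bar\delta)^2/\varepsilon$, so $F$ is nondecreasing there. Hence $y\le a$ implies $|x(t)|\le F(a)+s\bar\delta=a$.

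For $y>a$, writing $|F|=\max\{F,-F\}$ and using $s\le h$ gives

$$|x(t)|\le y-\min\{\,s(\phi(y)-\bar\delta),\ q(y)\,\},\qquad q(y):=2y-h\big(\phi(y)+\bar\delta\big).$$

The function $q$ is concave on $[a,b]$ and increasing on $[b,\infty)$. Thus $q\ge q_0:=\min\{q(a),q(b)\}$ on $[a,\infty)$. The first condition in (7) gives $q(a)=2\bar\delta\big(\varepsilon/(1+\bar\delta)-h\big)>0$, and the second gives $q(b)>0$.

By induction, $|x(t)|\le\max\{a,|x_k|\}$ for all $t\ge t_k$, which proves (P3). Furthermore, for any $r>a$, each sample with $|x_k|>r$ satisfies

$$|x_{k+1}|\le|x_k|-\min\{\,g_1\tau(\phi(r)-\bar\delta),\ q_0\,\}.$$

The state therefore enters $[-r,r]$ and stays there, after a number of samples that is bounded uniformly for $|x_0|\le\gamma$. This proves (P1) and (P2). $\square$

## 5 Numerical Illustration

The bounds can be evaluated for the data of [1, Section 5.2], namely $\varepsilon=0.01$, $c_1=5$, $g_1=1$, $g_2=1.5$ and $\bar\delta=4.4$.

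| Condition | Uses $\bar\delta$ | Threshold for $\tau$ (rounded) |
|---|---|---|
| Printed bound (3) | no | $1.384\times10^{-4}$ |
| Theorem 1, bound (4) | no | $1.852\times10^{-4}$ |
| Proposition 2, bounds (7) | yes | $2.286\times10^{-4}$ |

For these data (3) implies (4). The period $\tau=1.38\times10^{-4}$ used in [1] is thus covered by Theorem 1, and it could be lengthened by about one third without knowledge of $\bar\delta$.

## 6 Conclusions

Under Assumption 1 and $g_2\tau(1+c_1)^2\le\varepsilon$, the unperturbed one-step map of the saturated BFASMC is odd and nondecreasing on the whole real line. The worst state in a symmetric interval is then its endpoint, which removes the need for a division into regions, an overshoot check and a separate reaching phase. The single estimate (5) yields reaching, attractiveness and invariance. Its sampling condition corrects the one printed in [1] and cannot be relaxed without further information on the perturbation.
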